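# A Sharp Tolerance Threshold for the Sequential Quadratic Penalty Method in Analytic Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical global theory of the quadratic penalty method describes the limit points of the iterates, but does not say whether the iterates converge. We study this question for nonconvex semidefinite programs with real analytic data. The penalty parameters $r_k$ grow geometrically, and each penalty problem is solved by a warm-started, gradient-related descent method until the gradient norm is at most $\eta r_k^{-p}$. For bounded sequences with feasible limit points, we determine exactly which exponents $p>0$ guarantee convergence. Under the Mangasarian-Fromovitz constraint qualification they are $p<1$. If the multipliers are also unique, they are $p\le1$. Without a constraint qualification there are none, although the tolerance $1/\log r_k$ works. The convergence results also hold for a smoothed penalty with smoothing parameter proportional to $1/r_k$. Beyond the threshold the method can reproduce prescribed dynamics. Given $p>1$ and a polynomial automorphism with a compact trapping region, we construct a polynomial program with one linear constraint on which the iterates follow that automorphism with geometrically decreasing errors. Here the subproblems are solved by short gradient steps, and the starting point ranges over an open set.

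**Key words:** Semidefinite program, penalty method, stopping tolerance, Łojasiewicz inequality, convergence of iterates.

## 1 Introduction

Nonlinear semidefinite programs appear in structural design and in robust and feedback control, where they are usually nonconvex. The sequential quadratic penalty method [11] is attractive for these problems because it can be started anywhere. Huang, Yang and Teo [13] analysed it together with a smoothed version suited to Newton's method. They proved that limit points of stationary points of the penalty problems are KKT points, provided that the penalty values are bounded above and the Mangasarian-Fromovitz constraint qualification (MFCQ) holds. The textbook theorem for nonlinear programs [16, Section 17.1], later results for semidefinite constraints [2] and the recent theory of definable smoothing methods [17] also describe limit points. They leave open whether there is more than one.

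For a single analytic function, the Łojasiewicz gradient inequality shows that bounded gradient-related descent sequences converge [1, 4, 15]. This argument has been carried over to exact penalty and SQP methods whose penalty parameter is eventually constant [6, 7], and recently to certain splitting methods with a vanishing smoothing parameter [19]. The familiar examples of nonconvergent gradient trajectories and central paths are not analytic [1, 8].

One might therefore expect that analytic data force the penalty method to converge, and that solving the subproblems more accurately can only help. We show that both expectations are false, and we locate the accuracy at which convergence is lost. We know of no earlier result that identifies this threshold.

Let $S_m$ denote the real symmetric $m\times m$ matrices, and write $|A|=(A^2)^{1/2}$. All norms are Euclidean or Frobenius norms. We consider

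$$\text{(SDP)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\succeq0,$$

where $f:R^n\to R$ and $g:R^n\to S_m$ are **real analytic throughout the paper**. For a fixed $c\ge0$, the penalty problems are

$$(PP_r)\qquad \min\ F(x,r):=f(x)+r\left\|\sqrt{g^2(x)+(c/r)^2I}-g(x)\right\|^2 .$$

The choice $c=0$ gives the ordinary quadratic penalty. The choice $c>0$ gives the smoothing of [13] with parameter $c/r$.

**Algorithm.** Choose $x_0$, an increasing sequence $0<r_k\to+\infty$ and tolerances $0<\eta_k\to0$. Put $F_k=F(\cdot,r_k)$. For $k=1,2,\dots$, start from $x^0=x_{k-1}$ and generate inner iterates with

$$F_k(x^i)-F_k(x^{i+1})\ge\sigma\|\nabla F_k(x^i)\|\,\|x^{i+1}-x^i\|,\tag{1}$$

where $\sigma>0$ is independent of $i$ and $k$. Let $x_k$ be the first inner iterate with

$$\|\nabla F_k(x_k)\|\le\eta_k.\tag{2}$$

Condition (1) comes from [1] and is what we mean by gradient-related descent. Steepest descent with the Armijo rule satisfies it. We call a run *regular* if every inner loop stops, $\{x_k\}$ is bounded, and its limit points are feasible. The last property holds whenever $F_k(x_k)$ is bounded above [13, Lemmas 4.2 and 4.3].

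For $c=0$, geometric $r_k$ and $\eta_k=\eta r_k^{-p}$ with $p>0$, our results give the following classification.

| Class of analytic programs | All regular runs converge |
|---|---|
| MFCQ and unique multipliers | if and only if $p\le1$ |
| MFCQ | if and only if $p<1$ |
| No constraint qualification | for no $p$ |

Section 2 collects estimates for the penalty function. Section 3 proves the convergence results. Section 4 embeds polynomial dynamical systems into the method and deduces the classification. Section 5 contains closing remarks.

## 2 Basic Properties of the Penalty Function

This section bounds the penalty term at approximate stationary points. The letter $C$ denotes positive constants that may change from line to line.

**Definition 2.1** [18]. MFCQ holds at a feasible point $x$ if $g(x)+Dg(x)(d)\succ0$ for some $d$. A *multiplier* at $x$ is a matrix $\Omega\succeq0$ for which

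$$\operatorname{res}(x,\Omega):=\|\nabla f(x)-Dg(x)^*\Omega\|+\||g(x)|-g(x)\|+\|\Omega g(x)\|$$

vanishes. A point with a multiplier is a *KKT point*. If $g$ is block diagonal, multipliers are required to have the same block structure.

Put $\tau=1/r$ and $\psi(\zeta)=(\sqrt{\zeta^2+c^2}+\zeta)^2$. This function is convex, nondecreasing and $C^1$. Define

$$\Pi(x,r)=F(x,r)-f(x)=\tau\operatorname{trace}\psi(-g(x)/\tau),\qquad \Omega(x,r)=\psi'(-g(x)/\tau)\succeq0 .$$

The conjugate $\psi^*$ is finite and continuous on $[0,\infty)$. Hence $\chi(\Omega):=-\operatorname{trace}\psi^*(\Omega)$ is continuous and semialgebraic on the positive semidefinite cone.

**Lemma 2.1.** The function $F$ is $C^1$ in $(x,\tau)$, and

(a) $\nabla_xF=\nabla f-Dg^*\Omega$ and $\partial_\tau F=\chi(\Omega)$;

(b) $|\partial_\tau F|\le3r\Pi$, $\ \|\Omega g\|\le2\Pi$ and $r\||g|-g\|^2\le\Pi$;

(c) $r\Pi\le mc^2+\|\Omega\|^2/4$ and $\operatorname{trace}(\Omega g)\le2mc^2\tau$;

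(d) $\Pi(x,r')\le(r'/r)\Pi(x,r)$ for $r'\ge r$.

**Proof.** The gradient of $\operatorname{trace}\psi(X)$ is $\psi'(X)$ [13, Lemma 2.2]. Together with $\psi(\zeta)-\zeta\psi'(\zeta)=-\psi^*(\psi'(\zeta))$, this gives (a).

The identity $\sqrt{\zeta^2+c^2}\,\psi'=2\psi$ gives $|\zeta\psi'|\le2\psi$ everywhere and $\psi'\ge2\sqrt\psi$ for $\zeta\ge0$. Also $\psi\le c^2$ for $\zeta\le0$, and $\psi\ge(|\zeta|+\zeta)^2$. Applying these inequalities to the eigenvalues of $-g/\tau$ proves (b) and (c).

Part (d) holds because the norm in $(PP_r)$ is nondecreasing in the smoothing parameter. □

Below, "subanalytic" means globally subanalytic. The functions above are subanalytic when $x$ is restricted to a ball. We use three known facts.

**(S1)** [15] Let $H$ be a $C^1$ subanalytic function on a bounded open set. There are $\theta\in(0,1)$ and $C,H_0>0$ such that $H^\theta\le C\|\nabla H\|$ wherever $0<H<H_0$. Continuity up to the boundary is not required.

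**(S2)** [5] Let $\phi_1,\phi_2$ be continuous subanalytic functions on a compact set. If $\phi_1$ vanishes wherever $\phi_2$ does, then $|\phi_1|\le C|\phi_2|^\alpha$ for some $\alpha>0$.

**(S3)** [5, 9] If a subanalytic family of sets $\Sigma_\tau$ is nonempty along a sequence $\tau\downarrow0$, it has a subanalytic selection for all small $\tau>0$. A bounded subanalytic function $\phi(\tau)$ is $C^1$ for small $\tau>0$, and its Puiseux expansion gives $\tau|\phi'(\tau)|\le C\tau^\alpha$ for some $\alpha>0$.

The general case of the next result applies the gradient inequality to the constraint violation, an idea used in [3].

**Proposition 2.1.** Let $L$ be a compact set of feasible points. There are a rational $\gamma\in(0,1]$ and a compact semialgebraic neighbourhood $K$ of $L$ such that

$$\Pi(x,r)\le Cr^{-\gamma}\quad\text{whenever } x\in K,\ r\ge1,\ \|\nabla_xF(x,r)\|\le1 .$$

If MFCQ holds on $L$, we may take $\gamma=1$, and then also $\|\Omega(x,r)\|\le C$.

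**Proof.** Let $P=\||g|-g\|^2$, and let $\psi_0$ be $\psi$ with $c=0$. Direct calculation gives $0\le\psi-\psi_0\le2c^2$ and $0\le\psi'-\psi_0'\le2c$. At the points in question we therefore have

$$r\|\nabla P\|\le C,\qquad \Pi\le rP+2mc^2\tau .$$

By (S1), $P^\theta\le C\|\nabla P\|$ near $L$ for some rational $\theta\in[1/2,1)$. The first assertion follows with $\gamma=1/\theta-1$.

Under MFCQ, cover $L$ by finitely many small balls, on each of which $g+Dg(d)\succeq aI$ for some $d$ and $a>0$. By Lemma 2.1,

$$a\operatorname{trace}\Omega\le\operatorname{trace}(\Omega g)+\langle\nabla f-\nabla_xF,d\rangle\le C.$$

Lemma 2.1(c) now gives $\Pi\le C/r$. □

## 3 Convergence of the Whole Sequence

Before an inner loop stops, the gradient norm exceeds $\eta_k$. Summing (1) therefore gives

$$F_k(x_k)+\sigma\eta_k\|x_k-x_{k-1}\|\le F_k(x_{k-1}).\tag{3}$$

This is the inequality of Ekeland's principle [10]. In this section $L$ is the set of limit points of $\{x_k\}$, and $\gamma$ and $K$ are given by Proposition 2.1. We take $\gamma=1$ when MFCQ holds on $L$.

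### 3.1 Tolerances above the Threshold

Only (2) and (3) are needed here. We treat the penalty parameter as an extra variable; a related lifting is used for smoothing parameters in [19].

**Lemma 3.1.** Let $r_k/r_{k-1}$ be bounded. Let $\{x_k\}$ be bounded, have feasible limit points, and satisfy (2) and (3). There is $C_0>0$ such that $v_k:=F_k(x_k)+C_0r_k^{-\gamma}$ satisfies

$$\sigma\eta_k\|x_k-x_{k-1}\|\le v_{k-1}-v_k\tag{4}$$

for large $k$. In particular, $v_k$ eventually decreases to a finite limit $v$. For each $p\in(0,\gamma)$ there is $\theta\in(0,1)$ such that, for large $k$,

$$(v_k-v)^\theta\le C(\eta_k+r_k^{-p}).\tag{5}$$

**Proof.** For large $k$, Lemma 2.1(d), Proposition 2.1 and the bound on $r_k/r_{k-1}$ give

$$F_k(x_{k-1})-F_{k-1}(x_{k-1})\le C\Big(\frac{r_k}{r_{k-1}}-1\Big)r_{k-1}^{-\gamma}\le C_0\big(r_{k-1}^{-\gamma}-r_k^{-\gamma}\big).\tag{6}$$

Combining this with (3) proves (4). The limit is finite because $v_k\ge f(x_k)$.

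Choose an integer $\nu$ with $\nu\gamma-1\ge\nu p$, and set

$$H(x,t)=F(x,t^{-\nu})+C_0t^{\nu\gamma}-v,$$

where $0<t<1$ and $x$ lies in an open ball containing the sequence. At $(x_k,t_k)$ with $t_k=r_k^{-1/\nu}$, we have $H=v_k-v$ and $\|\nabla_xH\|\le\eta_k$. Lemma 2.1(b) gives

$$|\partial_tH|\le 3\nu\Pi(x_k,r_k)/t_k+Ct_k^{\nu\gamma-1}\le Ct_k^{\nu\gamma-1}\le Cr_k^{-p}.$$

Thus (5) follows from (S1). □

**Theorem 3.1.** In the setting of Lemma 3.1, suppose that $\eta_{k-1}/\eta_k$ is bounded and that $\inf_k\eta_kr_k^p>0$ for some $p\in(0,\gamma)$. Then $\sum_k\|x_k-x_{k-1}\|<\infty$. The limit $\bar x$ satisfies $\|x_k-\bar x\|=O(\eta_k^\alpha)$ for some $\alpha>0$. If MFCQ holds on $L$, every $p\in(0,1)$ is allowed and $\bar x$ is a KKT point.

**Proof.** Put $d_k=v_k-v$. If $d_k=0$ for some large $k$, then (4) shows that the sequence is eventually constant. Otherwise (5) gives $d_{k-1}^\theta\le C\eta_k$. By (4) and concavity,

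$$\|x_k-x_{k-1}\|\le C\,\frac{d_{k-1}-d_k}{d_{k-1}^\theta}\le\frac{C}{1-\theta}\big(d_{k-1}^{1-\theta}-d_k^{1-\theta}\big).$$

Summation gives finite length and

$$\|x_k-\bar x\|\le Cd_k^{1-\theta}\le C\eta_k^{(1-\theta)/\theta}.$$

Under MFCQ the matrices $\Omega_k=\Omega(x_k,r_k)$ are bounded, and $\operatorname{res}(x_k,\Omega_k)\to0$ by Lemma 2.1. Any limit point of $\{\Omega_k\}$ is a multiplier at $\bar x$. □

**Remark 3.1.** If $r_0>1$, the tolerance $\eta_k=1/\log r_k$ meets the hypotheses for every $\gamma$. It therefore guarantees convergence of regular runs without a constraint qualification, whenever $r_k/r_{k-1}$ is bounded.

**Remark 3.2.** Condition (3) can be enforced for solvers that do not satisfy (1). If $x_{k-1}$ already meets the tolerance, keep it. Otherwise a short gradient step lowers $F_k+\frac12\eta_k\|\cdot-x_{k-1}\|$, which is analytic away from $x_{k-1}$ when $c>0$. Continue with any descent method on this function, such as a safeguarded Newton method. Once its gradient norm is at most $\eta_k/2$, both (2) and (3) hold with $\sigma=1/2$.

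### 3.2 The Tolerance $\eta/r_k$

At this tolerance, the increase (6) is large enough to pay for a move of fixed length in every outer iteration. We show that unique multipliers prevent such moves.

**Theorem 3.2.** Consider a regular run with $\eta_k=\eta/r_k$ and

$$1<\liminf r_k/r_{k-1}\le\limsup r_k/r_{k-1}<\infty.$$

Suppose that MFCQ holds on $L$, and that every KKT point in some neighbourhood of $L$ has exactly one multiplier. Then $\sum_k\|x_k-x_{k-1}\|<\infty$, and $(x_k,\Omega(x_k,r_k))$ converges to a KKT point and its multiplier.

The two assumptions on the constraints hold if the nondegeneracy condition of [18] holds on $L$. For diagonal $g$, linear independence of the active gradients on $L$ is enough.

**Proof.** Shrink $K$ so that it lies in the neighbourhood where multipliers are unique. Write $\tau_k=1/r_k$ and

$$W(x,\tau)=\frac{F(x,1/\tau)-v}{\tau}.$$

All statements below are for small $\tau$ and large $k$.

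*Step 1: $W$ is bounded at the inner iterates.* By (5) with $p=1/2$, we have $|F_k(x_k)-v|\le C_1\tau_k^{1/2}$. Using (S3), choose a subanalytic curve $x(\tau)$ that maximizes $|F-v|$ on the compact set

$$\{x\in K:\ \|\nabla_xF\|\le\eta\tau,\ |F-v|\le C_1\tau^{1/2}\}.$$

Along this curve $F\to v$, and

$$|dF/d\tau|\le\eta\tau\|x'\|+3\Pi/\tau\le C.$$

Hence $|F-v|\le C\tau$ along the curve, and so $|W(x_k,\tau_k)|\le C$. By (6) and the monotonicity of the inner loop, $|W(x^i,\tau_k)|\le C_2$ at all inner iterates.

*Step 2: $W$ is nearly determined by $\Omega$.* Choose a new subanalytic curve $x(\tau)$ that maximizes

$$\frac{|W-\chi(\Omega)|}{1+\|\nabla_xF\|/\tau}\quad\text{on}\quad\{x\in K:\ |W|\le C_2\}.$$

Differentiating $F=v+\tau W$ along the curve gives

$$W-\chi(\Omega)=\langle\nabla_xF,x'\rangle-\tau\,\frac{dW}{d\tau}.$$

Both $x$ and $W$ are bounded along it. By (S3), the maximum is at most $C\tau^{2\delta}$ for some $\delta\in(0,1/2]$. Consequently,

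$$|W-\chi(\Omega)|\le C\tau^\delta\quad\text{if } x\in K,\ |W|\le C_2,\ \|\nabla_xF\|\le\tau^{1-\delta}.\tag{7}$$

*Step 3: the first part of an inner loop.* Let $x_k'$ be the first inner iterate with $\|\nabla F_k\|\le\tau_k^{1-\delta}$. It exists because $x_k$ has this property. By (1) and Step 1,

$$\|x_k'-x_{k-1}\|\le\frac{2C_2\tau_k}{\sigma\tau_k^{1-\delta}}\le C\tau_k^\delta.\tag{8}$$

In particular, $x_k'\in K$. The matrices $\Omega_{k-1}=\Omega(x_{k-1},r_{k-1})$ and $\Omega_k'=\Omega(x_k',r_k)$ are bounded by Proposition 2.1. The corresponding residuals are $O(\tau_k^\delta)$ by Lemma 2.1.

For $x,x'\in K$ and $\Omega,\Omega'\succeq0$ in a fixed ball, with the block structure of $g$, uniqueness of multipliers says that $\chi(\Omega)-\chi(\Omega')$ vanishes wherever

$$\operatorname{res}(x,\Omega)+\operatorname{res}(x',\Omega')+\|x-x'\|$$

does. By (S2), (7) and (8), there is $\alpha\in(0,\delta]$ such that

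$$W(x_k',\tau_k)\le W(x_{k-1},\tau_{k-1})+C\tau_k^\alpha.\tag{9}$$

*Step 4: the rest of the loop.* Until the loop stops, the gradient norm exceeds $\eta\tau_k$. Thus

$$\sigma\eta\|x_k-x_k'\|\le W(x_k',\tau_k)-W(x_k,\tau_k).$$

With (8) and (9), this yields

$$\sigma\eta\|x_k-x_{k-1}\|\le W(x_{k-1},\tau_{k-1})-W(x_k,\tau_k)+C\tau_k^\alpha .$$

The right-hand side has bounded partial sums, so the sequence has finite length. Every limit point of the bounded sequence $\{\Omega_k\}$ is a multiplier at $\lim x_k$, and there is only one. □

## 4 Nonconvergence for Smaller Tolerances

In this section $c=0$, $r_k=r_0\beta^k$ and $\eta_k=\eta r_k^{-p}$. The numbers $r_0,\eta,p>0$ and $\beta>1$ are arbitrary.

**Definition 4.1.** A *polynomial system* is a triple $(M,T,\Delta)$ with the following properties.

- $M=\Theta^{-1}(0)\subset R^d$ is a smooth manifold, where $\Theta$ is a polynomial map and $\ker D\Theta(y)$ is the tangent space at each $y\in M$. The cases $M=R^d$ and $M$ finite are allowed.
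- $T:M\to M$ is a bijection, and both $T$ and $T^{-1}$ are restrictions of polynomial maps.
- $\Delta\subset M$ is nonempty and compact, and $T(\Delta)$ lies in the interior of $\Delta$ relative to $M$. For compact $M$ one can take $\Delta=M$.

**Theorem 4.1.** Let $(M,T,\Delta)$ be a polynomial system. There is a smooth embedding $j:M\to R^n$ such that, for every $\delta>0$, there exist polynomial data $f,g$ and numbers $h_0>0$, $\vartheta\in(0,1]$ with the following properties.

(i) Every point of $j(M)$ is a global solution of (SDP).

(ii) For each $y_0\in\Delta$ there is a nonempty open set of starting points from which the following holds. Let the inner loops use any gradient steps

$$x^{i+1}=x^i-h_i\nabla F_k(x^i),\qquad 0<h_i\le h_0/r_k,\qquad \textstyle\sum_ih_i=\infty,$$

and let $x_k$ be any inner iterate satisfying (2). Then (1) holds with $\sigma=1/2$, the run is regular, and there are $y_k\in\Delta$ with

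$$\|x_k-j(y_k)\|+\|y_k-T(y_{k-1})\|\le\delta\vartheta^k,\qquad k\ge1.\tag{10}$$

(iii) The constraint has the following form.

- **Case A, $p>1$:** $g$ is a nonconstant scalar linear function, and $\vartheta<1$.
- **Case B, $p=1$:** $g$ is a $2\times2$ diagonal matrix, MFCQ holds at every feasible point, and $\vartheta=1$.
- **Case C, $p<1$:** $g$ is scalar, and $\vartheta<1$.

The construction uses two small variables $w,u$ and a matrix variable $X$. When $r$ is increased, $w$ shrinks by a fixed factor before $u$ and $X$ can react, so the ratio $u/w$ jumps. To bring this ratio back, the gradient method must follow a long narrow valley. Passing through the valley applies $T$ to a point stored in $X$.

Transport along a moving constraint is familiar from adiabatic theory [14], and prescribed dynamics have been embedded into potential wells of Hamiltonian systems in [20]. We need an explicit polynomial form of such a transport.

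### 4.1 The Valley

For $y\in R^d$, let $\hat y=(2y,\|y\|^2-1)/(\|y\|^2+1)$ be its stereographic image on the unit sphere. Put

$$a(t)=\big(t^2,\ \sqrt2\,t(1-t),\ (1-t)^2\big)^T,\qquad b(t)=\big((1-t)^2,\ -\sqrt2\,t(1-t),\ t^2\big)^T.$$

Then $\|a\|=\|b\|=t^2+(1-t)^2$ and

$$\langle a,b\rangle=\langle a',b\rangle=\langle a,b'\rangle=0.\tag{11}$$

Define the $3\times(d+1)$ matrices

$$\iota(t,y)=t\,a(t)\,\hat y^T+(1-t)\,b(t)\,\widehat{T(y)}^{\,T}.$$

With $e_1=(1,0,0)^T$, we have

$$\iota(1,y)=e_1\hat y^T,\qquad \iota(0,y)=e_1\widehat{T(y)}^{\,T}.\tag{12}$$

Let $\mathcal M=\{(t,\iota(t,y)):t\in R,\ y\in M\}$. Let $\mathcal M_0$ be the compact part with $|t|\le2$ and $y\in\Delta$.

**Lemma 4.1.** There are a polynomial $\Lambda(t,X)\ge0$ vanishing on $\mathcal M$, a neighbourhood $U$ of $\mathcal M_0$, and a smooth map $Y:U\to M$ with bounded first and second derivatives, such that on $U$:

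(a) $\partial_tY=0$, $\ Y(t,\iota(t,y))=y$ and $\|X-\iota(t,Y)\|^2\le C\Lambda$;

(b) $\|D_XY(\nabla_X\Lambda)\|+\|\nabla\Lambda\|^2\le C\Lambda$;

(c) $\Lambda+\nu^2\le C\|\nabla\Lambda+(\nu,0)\|^2$ for every $\nu\in R$.

**Proof.** Both $\hat y$ and $\widehat{T(y)}$ have constant norm. Together with (11), this gives the key relation

$$\partial_t\iota\perp\operatorname{range}D_y\iota,\tag{13}$$

where $D_y$ acts on vectors tangent to $M$. The map $D_y\iota$ is injective, because $a\perp b$ and both $\hat y$ and $\widehat{T(y)}$ are immersions of $M$. Moreover,

$$a^T\partial_t\iota=\|a\|(6t^2-4t+1)\hat y^T\ne0.$$

Hence $\iota$ is an immersion of $R\times M$.

On $\mathcal M$ we have

$$a^TX=t\|a\|^2\hat y^T,\qquad b^TX=(1-t)\|b\|^2\widehat{T(y)}^{\,T}.$$

Inverting the stereographic map and $T$, we obtain identities $q_1y=p_1$ and $q_2y=p_2$ on $\mathcal M$. Here $p_i,q_i$ are polynomial in $(t,X)$, and on $\mathcal M$ we have $q_1\ne0$ for $t\ne0$ and $q_2\ne0$ for $t\ne1$. Thus

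$$\pi=\frac{q_1p_1+q_2p_2}{q_1^2+q_2^2}$$

is smooth near $\mathcal M$ and equals $y$ on it. In particular, $\mathcal M$ is an embedded submanifold.

Multiply the rational map $(X-\iota(t,\pi),\Theta(\pi))$ by a common denominator that does not vanish on $\mathcal M$. The result is a polynomial map $\Phi$ vanishing on $\mathcal M$. At a point of $\mathcal M$, a vector in $\ker D\Phi$ has $\dot\pi$ tangent to $M$ and $\dot X=D\iota(\dot t,\dot\pi)$. So $\ker D\Phi$ is exactly the tangent space of $\mathcal M$.

Put $\Lambda=\|\Phi\|^2$. Near $\mathcal M_0$, it is bounded above and below by multiples of the squared distance to $\mathcal M$, and $\|\nabla\Lambda\|^2\le C\Lambda$.

Next consider the map

$$(t,t',y,Z)\mapsto(t,\ \iota(t',y)+Z),\qquad Z\perp\operatorname{range}D\iota(t',y).$$

It is a local diffeomorphism along the set $\{t'=t,\ Z=0\}$ and is injective on that set. It therefore has a smooth inverse near $\mathcal M_0$. Let $Y$ be the $y$-component of this inverse. The first two assertions in (a) are immediate. The third holds because $X-\iota(t,Y)$ is smooth and vanishes on $\mathcal M$.

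By (13), on $\mathcal M$ the kernel of $D_XY$ is $(\operatorname{range}D_y\iota)^\perp$. Since $D_X\Phi\,D_y\iota=0$, it follows that $D_XY(D_X\Phi)^*=0$ on $\mathcal M$. This operator is therefore $O(\sqrt\Lambda)$ nearby. As $\nabla_X\Lambda=2(D_X\Phi)^*\Phi$, we obtain (b).

Finally, write a point near $\mathcal M_0$ as its nearest point in $\mathcal M$ plus a normal vector $V$. Then $\nabla\Lambda=HV+O(\|V\|^2)$, where $H=2D\Phi^*D\Phi$ maps the normal space isomorphically onto itself. The vector $(1,0)$ is not normal, because $(1,\partial_t\iota)$ is tangent. By compactness,

$$\|V\|+|\nu|\le C\|HV+(\nu,0)\|.$$

Shrinking $U$ absorbs the quadratic remainder and proves (c). □

### 4.2 The Programs

It suffices to prove Theorem 4.1 with $h_0=1/20$, for all sufficiently large $r_0$ and sufficiently small $\eta$. Indeed, the penalty function of the data $(Af,\sqrt{AB}\,g)$ is $A\,F(x,Br)$. A run for these data is a run for $(f,g)$ with $r_0,\eta,h_i$ replaced by $Br_0,\ \eta B^p/A,\ Ah_i$. We may choose $B$ large and then $A$ large.

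Fix an even integer $N\ge6$ with $N>\deg\Lambda$. The variables are $x=(z,w,u,X)$, where $z,w,u$ are scalars. In Case C the variable $z$, and every condition on it, is omitted. The remaining data are as follows.

| Case | $g$ | $f_0$ | $\ell$ | $\rho(w)$ |
|---|---|---|---|---|
| A | $-z$ | $-8z-zw^2/2+w^N/N$ | $N-2$ | $w^2$ |
| B | $\operatorname{diag}(-z-w^N,\,-z+w^N)$ | $-16(\mu z+w^N)$ | $N$ | $\bar\varepsilon$ |
| C | $-w^J$ | $-8Jw^N/N$ | $2J-N$ | $w^2$ |

In Case A, put $\mu=1$ and take $N$ so large that $N+12\le p\ell$. In Case B, put $\mu=2^{N+2}\beta$ and let $\bar\varepsilon>0$ be a small constant. In Case C, take an even $J\ge N$ so large that $N+12\le p\ell$.

Set

$$\lambda=\beta^{1/\ell},\qquad t=\frac{u/w-1}{\lambda-1},$$

$$f=f_0+G,\qquad G=w^N\rho(w)^4\big[\Lambda(t,X)+\rho(w)t^2\big].$$

Then $G$ is a nonnegative polynomial in $(w,u,X)$ that vanishes when $w=0$. In each case $f_0\ge0$ on the feasible set. Hence the points

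$$j(y)=(0,0,0,e_1\hat y^T)$$

are global solutions, which proves (i). In Case B, the direction of decreasing $z$ verifies MFCQ at every feasible point.

Put $s_k=r_k^{-1/\ell}$ and $\varepsilon_k=\rho(s_k)$, so that $s_{k-1}=\lambda s_k$. In Cases A and C we take $r_0$ large and $\eta\le1$. In Case B we take $\bar\varepsilon$ small, then $r_0$ so large that $s_0\le\bar\varepsilon$, and $\eta\le\bar\varepsilon^6$. In all cases the $\varepsilon_k$ are uniformly small, and

$$1/r_k\le\varepsilon_k,\qquad \eta_k\le\varepsilon_k^6s_k^N.\tag{14}$$

From now on, constants depend only on $(M,T,\Delta)$, $\beta$, $N$ and $J$. The symbol $\asymp$ means equality up to such constant factors.

Fix $k$ and drop it from $r,s,\varepsilon,F$. Write $F=\Gamma(z,w)+G$, where $\Gamma=f_0+r\||g|-g\|^2$. Introduce $\zeta=rz/\mu$ and $\omega=w/s$, and let

$$Q=\{(z,w):\ 1/2\le\zeta\le2\beta,\ \ 1/2\le\omega\le2\lambda\},\qquad E=\Gamma-\min_Q\Gamma .$$

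Let $\mathcal R$ be the convex set defined by $(z,w)\in Q$, $|u|\le10\lambda s$ and $\|X\|\le1+\max_{\mathcal M_0}\|X\|$.

**Lemma 4.2.** The following statements hold on $\mathcal R$.

(a) $E\le Cs^N/\varepsilon$ and $s^{N-2}E\le C\|\nabla\Gamma\|^2$. If $E\le\varepsilon^2s^N$, then $\omega=1+O(\varepsilon)$ and $\zeta=1+O(\varepsilon)$.

(b) $\|\nabla G\|\le C\varepsilon^4s^{N-1}$, and the Hessians of $\Gamma$ and $F$ have norm at most $20r$.

(c) A gradient step with $h\le1/(20r)$ keeps $(z,w)$ in $Q$. It changes $\omega$, $u/s$, $t$ and $X$ by $O(\varepsilon)$.

**Proof.** All diagonal entries of $g$ are negative on $Q$, so the penalty term equals $4r\|g\|^2$. Completing the square gives, up to an additive constant,

$$\Gamma=\kappa_0\,\xi^2/r+s^N\phi(\omega),$$

with the following data.

| Case | $\kappa_0$ | $\xi$ | $\phi'(\omega)$ |
|---|---|---|---|
| A | $4$ | $\zeta-1-w^2/16$ | $\omega(\omega^{N-2}-1-s^2\omega^2/16)$ |
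| B | $8\mu^2$ | $\zeta-1$ | $16N\omega^{N-1}(\omega^N-1)$ |
| C | $1$ | $0$ | $8J\omega^{N-1}(\omega^\ell-1)$ |

On $[1/2,2\lambda]$, the function $\phi'$ has a single zero $\omega_*=1+O(\varepsilon)$, and $\phi'(\omega)/(\omega-\omega_*)\asymp1$. Hence

$$E\asymp\xi^2/r+s^N(\omega-\omega_*)^2,\qquad \|\nabla\Gamma\|\asymp|\xi|+s^{N-1}|\omega-\omega_*|.$$

For the second relation in Case A, use $\partial_z\Gamma=8\xi$ and $\partial_w\Gamma=s^{N-1}(\phi'-\omega\xi)$. Since $rs^N$ equals $\varepsilon$ in Case A and $1$ in Case B, part (a) follows.

The function $G/(\varepsilon^4s^N)$ has bounded first and second derivatives in $(\omega,u/s,X)$. Also $\partial_{zz}\Gamma\le16r$, and the other second derivatives of $\Gamma$ are bounded. This proves (b).

The derivatives of $F$ in $w,u,X$ are $O(s^{N-1})$, which gives the bounds on the changes in (c). The new value of $\zeta$ is a convex combination of $\zeta$ and $\zeta-\xi=1+O(\varepsilon)$, so it stays in its interval.

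Finally, $s^{1-N}\partial_w\Gamma$ equals $\omega(\omega^{N-2}-\zeta)$ in Case A and $\phi'(\omega)$ otherwise. It is uniformly negative near $\omega=1/2$ and uniformly positive near $\omega=2\lambda$. The contribution of $G$ is $O(\varepsilon^4)$. Thus the small steps in $\omega$ point inwards near both ends of its interval. □

### 4.3 One Outer Iteration

For $y\in\Delta$, let $\mathcal A_k(y)$ be the nonempty open set on which the four quantities

$$|r_kz/\mu-1|,\qquad |w/s_k-1|,\qquad |t|,\qquad \|X-e_1\hat y^T\|$$

are less than $\varepsilon_k^{2/3}$.

**Lemma 4.3.** Let $x_{k-1}\in\mathcal A_{k-1}(y)$ with $y\in\Delta$. Then the $k$th inner loop satisfies (1) with $\sigma=1/2$ and reaches the tolerance. Every inner iterate satisfying (2) lies in $\mathcal A_k(y')$ for some $y'\in\Delta$ with $\|y'-T(y)\|\le C\varepsilon_k^{2/3}$.

**Proof.** Since $\varepsilon_{k-1}\le\lambda^2\varepsilon$, the starting point lies in $\mathcal R$ and satisfies

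$$u/s=\lambda+O(\varepsilon^{2/3}),\qquad X=e_1\hat y^T+O(\varepsilon^{2/3}).\tag{15}$$

A superscript $+$ denotes the next inner iterate. By Lemma 4.2(b), each step with both ends in $\mathcal R$ satisfies

$$F-F^+\ge\tfrac h2\|\nabla F\|^2,\tag{16}$$

which is (1) with $\sigma=1/2$. We divide the loop into two phases.

*Phase 1 lasts while $E>\varepsilon^6s^N$.* By Lemma 4.2,

$$\|\nabla\Gamma\|\ge C^{-1}\varepsilon^3s^{N-1}\ge2\|\nabla G\|.$$

In particular, (14) shows that the tolerance is not met in this phase. The Hessian bound for $\Gamma$ gives

$$E^+\le E-\tfrac h2\|\nabla\Gamma\|^2+\tfrac h2\|\nabla G\|^2\le\big(1-C^{-1}hs^{N-2}\big)E .$$

Initially $E\le Cs^N/\varepsilon$. The step sizes in this phase, including the last one, therefore sum to at most $Cs^{2-N}\log(1/\varepsilon)$.

Only $G$ depends on $(u,X)$, so these variables move by at most $C\varepsilon^4s\log(1/\varepsilon)\le\varepsilon s$. Applied inductively, this bound and Lemma 4.2(c) keep the iterates in $\mathcal R$. The phase ends because $\sum h_i=\infty$.

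At its end, $\omega=1+O(\varepsilon)$. By (12) and (15),

$$t=1+O(\varepsilon^{2/3}),\qquad X=\iota(1,y)+O(\varepsilon^{2/3}).$$

Thus $(t,X)\in U$, $Y=y+O(\varepsilon^{2/3})$ and $\Lambda=O(\varepsilon^{4/3})$. It follows that

$$x\in\mathcal R,\qquad (t,X)\in U,\qquad E+G\le2\varepsilon^5s^N,\qquad \|Y-y\|\le\varepsilon^{1/2}.\tag{17}$$

*Phase 2 consists of all later steps.* We prove by induction that (17) persists. At a point satisfying (17), Lemma 4.2(a) gives $\omega=1+O(\varepsilon)$ and $\zeta=1+O(\varepsilon)$. Therefore $\Lambda+\varepsilon t^2\le3\varepsilon$, and in particular $|t|\le2$.

By Lemma 4.1(a), the point $(t,X)$ is within $O(\varepsilon^{1/2})$ of $\mathcal M_0$. Lemma 4.2(c) then shows that $x^+\in\mathcal R$, and that $(t^+,X^+)$ lies in a ball about $(t,X)$ contained in $U$. By (16), $E+G$ does not increase.

It remains to control $Y$. Put $\kappa=w^N\rho(w)^4\asymp\varepsilon^4s^N$, so that $X^+-X=-h\kappa\nabla_X\Lambda$. Since $\partial_tY=0$, Taylor's formula and Lemma 4.1(b) give

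$$\|Y^+-Y\|\le C(h\kappa+h^2\kappa^2)\Lambda\le Ch\kappa\Lambda.\tag{18}$$

We also have $\partial t/\partial u=1/((\lambda-1)w)\ge1$. Keeping only the $u$ and $X$ components of $\nabla F$ and using Lemma 4.1(c), we find

$$\|\nabla F\|^2\ge\kappa^2\big\|\nabla\Lambda+(2\rho(w)t,0)\big\|^2\ge C^{-1}\kappa^2(\Lambda+\varepsilon^2t^2).\tag{19}$$

Combining (16), (18) and (19) yields

$$\|Y^+-Y\|\le\frac{C(F-F^+)}{\varepsilon^4s^N}.$$

The total decrease of $F$ in this phase is at most $2\varepsilon^5s^N$. Hence $Y$ moves by $O(\varepsilon)$ in total. Thus $Y=y+O(\varepsilon^{2/3})$ throughout, which closes the induction.

By (16), $\sum h_i\|\nabla F(x^i)\|^2<\infty$, so the tolerance is reached. At any iterate meeting it, (14) and (19) give

$$\sqrt\Lambda+\varepsilon|t|\le C\varepsilon^2.$$

Therefore $t=O(\varepsilon)$ and, by Lemma 4.1(a) and (12),

$$X=\iota(0,Y)+O(\varepsilon)=e_1\widehat{T(Y)}^{\,T}+O(\varepsilon).$$

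Put $y'=T(Y)$. This point is within $O(\varepsilon^{2/3})$ of $T(y)$, so it belongs to $\Delta$. The four quantities defining $\mathcal A_k(y')$ are $O(\varepsilon)$, and hence less than $\varepsilon^{2/3}$. □

**Proof of Theorem 4.1.** Start in $\mathcal A_0(y_0)$ and apply Lemma 4.3 repeatedly. The sequence is bounded and its components $z,w,u$ tend to zero, so the run is regular.

The left-hand side of (10) is $O(s_k+\varepsilon_k^{2/3})$. In Cases A and C this is $O(s_0\lambda^{-k})$, and we take $\vartheta=1/\lambda$. In Case B it is $O(\bar\varepsilon^{2/3})$. Taking $s_0$, respectively $\bar\varepsilon$, sufficiently small gives (10). The remaining assertions were checked in Section 4.2. □

### 4.4 Necessary and Sufficient Conditions

We can now prove the classification stated in the introduction.

**Theorem 4.2.** Fix $c=0$, $r_k=r_0\beta^k$ and $\eta_k=\eta r_k^{-p}$ with $p>0$. Call $p$ *safe* for a class of programs if every regular run of the Algorithm converges on every program in the class.

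(a) For analytic programs with MFCQ at all feasible points and a unique multiplier at each KKT point, $p$ is safe if and only if $p\le1$.

(b) For analytic programs with MFCQ at all feasible points, $p$ is safe if and only if $p<1$.

(c) For the class of all analytic programs, no $p$ is safe.

The same statements hold for polynomial programs.

**Proof.** Sufficiency follows from Theorems 3.1 and 3.2. For necessity, apply Theorem 4.1 to $M=\Delta=\{-1,1\}$ and $T(y)=-y$, with $\delta=1/2$. Then $y_k=(-1)^ky_0$ and $\|j(1)-j(-1)\|=2$, so $\{x_k\}$ does not converge. The program in Case A belongs to all three classes, that in Case B to the last two, and that in Case C to the last. □

**Corollary 4.1.** Let $p>1$ and let $q$ be a positive integer. There are polynomial programs with one linear constraint on which the runs described in Theorem 4.1(ii) have

(a) exactly $q$ limit points, approached in cyclic order; or

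(b) an embedded $q$-dimensional torus as their set of limit points.

**Proof.** For (a), let $M=\Delta$ be the $q$th roots of unity and let $T$ be rotation through $2\pi/q$. For small $\delta$, (10) forces $y_k=T(y_{k-1})$.

For (b), let $M=\Delta$ be a product of $q$ circles and let $T$ be a rotation with dense orbits. Since $T$ is an isometry and the errors in (10) are summable, $T^{-k}(y_k)$ converges to some $y_*$. Hence $x_k-j(T^k(y_*))\to0$, and the set of limit points is $j(M)$. □

**Remark 4.1.** Theorem 4.1 also applies to hyperbolic automorphisms of tori, and to the Hénon map with its trapping region [12]. Because $x_k$ may be any inner iterate satisfying (2), tightening the tolerances further does not restore convergence in any of the examples.

## 5 Conclusions

For analytic semidefinite programs satisfying MFCQ, with geometrically increasing penalty parameters, the tolerance $1/r_k$ marks the limit of guaranteed convergence of regular runs. Tolerances $r_k^{-p}$ with $p<1$ are safe, and $p=1$ is safe when multipliers are unique. For every $p>1$, one linear constraint is enough for the method to follow an arbitrary polynomial system in the sense of Definition 4.1, although all its limit points are global solutions.

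The examples have nonisolated solutions, and they use the unsmoothed penalty with short gradient steps. We have not determined whether the same behaviour occurs with Newton's method as the inner solver.
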